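\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib,hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{Fractional and Volterra signatures: a classification of their identities and a Chen--Chow theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we determine all the polynomial identities satisfied by the fractional signature and, more generally, by the signature weighted by any integrable convolution kernel that does not vanish identically near the origin. Only two families of kernels have identities. Constant kernels give the shuffle identities of the free Lie algebra. The kernels $c\int_0^t e^{\lambda s}ds$, which include the fractional order $\alpha=2$, give identities governed by the free special Jordan algebra. For every other kernel, the terms of the signature are algebraically independent. We also prove that, at any level $N\geq2$, every truncated tensor series with constant term $1$ is a fractional signature if and only if $\alpha>3$. Finally, we obtain algebraic independence for the discrete fractional signature of non-integer order of long data sequences.

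\bigskip
\noindent\textbf{MS-Classification 2020:} 60L10, 26A33, 45D05, 17C50
\end{abstract}

\section{Introduction}
The iterated integrals that form the signature of a path are far from independent. They are tied together by the shuffle identities, which say that the logarithm of the signature is a Lie element (\citet{chen}, \citet{ree}). By the theorem of \citet{chow}, there is no other constraint at any finite level. The resulting group is the state space of rough path theory (\citet{lyons}), and its algebraic geometry has been studied by \citet{afs}.

More recently, \citet{cj} introduced the fractional signature of order $\alpha>0$, which describes the solutions of linear Caputo equations. It is a case of the Volterra signature of \citet{ht}, who noticed that the shuffle identities fail and asked for the algebraic properties of these integrals. The question is raised again by \citet{hhpt}, also for exponential kernels. \citet{chpp} and \citet{aft} recover a shuffle product by adding further integrals to the signature, and \citet{ggl} give twisted shuffle identities, with functions as coefficients, for separable kernels. To our knowledge, it has remained open which identities the signature itself satisfies and which values it takes.

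We answer the first question for the fractional signature in Theorem \ref{t:frac}, and for integrable scalar convolution kernels, with no regularity assumption, in Theorem \ref{t:main}. There are three cases, corresponding to the Lie, the Jordan and the associative product of tensors. In each of them the truncated signatures lie in an explicit group and fill an open subset of it. On the second question, Theorem \ref{t:onto} shows that the truncated fractional signature takes every possible value exactly when $\alpha>3$.

We begin by fixing the notation. Let $d,N\geq1$, let $V=\R^d$, let $T=\bigoplus_{n=0}^N V^{\otimes n}$ be the truncated tensor algebra and let $T_+$ be the ideal of elements without constant term. The maps $\exp:T_+\to1+T_+$ and $\log$ are polynomial and inverse to each other. All paths $X:[0,b]\to V$ are piecewise $C^1$, and kernels are identified when they agree almost everywhere.

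\begin{defi}[Volterra and fractional signatures]
Let $K\in L^1(0,b)$ be real valued. The truncated Volterra signature of $X$ is
\begin{equation}
S^K(X)=1+\sum_{n=1}^N\int_{0<t_1<\dots<t_n<b}K(t_2-t_1)\cdots K(t_n-t_{n-1})K(b-t_n)\,\dot X_{t_1}\cdots\dot X_{t_n}\,dt.
\end{equation}
Its coordinates are written $S^K(X)^I$, where $I=(i_1,\dots,i_n)$. The fractional signature $S^\alpha(X)$ is the case $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. An identity of $S^K$ is a non-zero polynomial $P$ on the affine space $1+T_+$ such that $P(S^K(X))=0$ for every path $X$.
\end{defi}

Knowing all the identities is the same as knowing the Zariski closure of the range of $S^K$. To describe it, we need two subspaces of $T_+$.

\begin{defi}[Lie and Jordan elements]
Put $[x,y]=xy-yx$ and $x\circ y=xy+yx$. We denote by $\mathfrak l$ the smallest subspace of $T_+$ that contains $V$ and is closed under $[\,,]$, and by $J$ the smallest one that contains $V$ and is closed under $\circ$.
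\end{defi}

Since $[[x,y],z]=x\circ(y\circ z)-y\circ(x\circ z)$, the space $J+[J,J]$ is a Lie algebra. The classical result quoted above, the Chen--Chow theorem, states that the range of the ordinary signature $S^1$ is $\exp\mathfrak l$ (see \citet[Chapter 7]{fv}).

We also record a standard way of passing from the Zariski closure to the range. Let $\mathcal E_j$ be the space of $V$-valued step functions on the partition of $[0,b]$ into $2^j$ equal intervals that vanish on the last interval.

\begin{lem}\label{l:open}
Let $S(f)=1+\sum_{n=1}^N\int_{0<t_1<\dots<t_n<b}w_n(t)f(t_1)\cdots f(t_n)\,dt$ for piecewise continuous $f$, where the weights $w_n$ are integrable. Suppose that the Zariski closure of the range of $S$ is $\exp\g$ for a subspace $\g\subseteq T_+$. Then, for large $j$, the differential of $\log S:\mathcal E_j\to\g$ is onto at almost every point. In particular, the range of $S$ has non-empty interior in $\exp\g$.
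\end{lem}
\begin{proof}
The map $\log S$ is polynomial on $\mathcal E_j$, so the polynomials on $\g$ that vanish on $\log S(\mathcal E_j)$ form a prime ideal. These ideals decrease with $j$, and they stabilise because chains of prime ideals have bounded length. Their intersection is zero by dominated convergence, as every $f$ is a bounded almost everywhere limit of elements of $\bigcup_j\mathcal E_j$. Hence the components of $\log S$ in a basis of $\g$ are algebraically independent on $\mathcal E_j$ for large $j$, and the Jacobian criterion gives the result.
\end{proof}

\section{Identities of the fractional signature}
Our first step is a change of time that brings out a group. By a control we mean a piecewise continuous function $f:\R\to V$ with compact support. Put $k(x)=(1-e^{-x})^{\alpha-1}$ for $x>0$, and
\begin{equation}\label{e:A}
A(f)=1+\sum_{n=1}^N\int_{x_1<\dots<x_n}k(x_2-x_1)\cdots k(x_n-x_{n-1})\,f(x_1)\cdots f(x_n)\,dx.
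\end{equation}
Let $\Sigma$ be the set of all the $A(f)$ and let $\overline\Sigma$ be its Euclidean closure.

\begin{prop}[Asymptotic Chen identity]\label{p:chen}
The set $\Sigma$ consists of the fractional signatures of the paths that are constant near $b$, and it is dense in the range of $S^\alpha$. Moreover,
\begin{equation}\label{e:chen}
\lim_{\tau\to\infty}A\big(f+h(\cdot-\tau)\big)=A(f)A(h),
\end{equation}
locally uniformly for $f$ in any finite-dimensional space of controls. Consequently, $\overline\Sigma$ is a semigroup, and the Zariski closure of the range of $S^\alpha$ is $\exp\g_\alpha$ for a Lie subalgebra $\g_\alpha$ of $T_+$.
\end{prop}
\begin{proof}
Substitute $t_j=b-e^{-x_j}$, so that $(t_{j+1}-t_j)^{\alpha-1}=e^{-(\alpha-1)x_j}k(x_{j+1}-x_j)$. If $X$ is constant near $b$, we get $S^\alpha(X)=A(f)$, where $f(x)=e^{-\alpha x}\dot X_{b-e^{-x}}/\Gamma(\alpha)$ for $x>-\log b$ and $f(x)=0$ otherwise. Every control has this form after a translation, and translations do not change $A$. Density follows by stopping a path at $b-\eps$.

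For large $\tau$, the support of $h(\cdot-\tau)$ lies to the right of that of $f$. Each term of \eqref{e:A} then contains at most one factor $k$ that links the two supports, and this factor tends to $1$ uniformly. This proves \eqref{e:chen}. So $\overline\Sigma$ is a semigroup, and hence so is its Zariski closure $G$. If $g\in G$, the polynomial curve $t\mapsto\exp(t\log g)$ lies in $G$ for all positive integers $t$, and thus for all real $t$. Therefore $G$ is a closed subgroup and equals the exponential of its Lie algebra.
\end{proof}

To compute $\g_\alpha$ we need two known algebraic facts, whose short proofs we include. The first is the invertibility of the deformed bracketing operator (see \citet{klt}), and the second is classical (see \citet{jac}).

\begin{lem}\label{l:alg}
Let $W$ be a subspace of $T_+$ that contains $V$.
\begin{enumerate}
\item[(i)] If $r\in\R\setminus\{1,-1\}$ and $W$ is stable under $z\mapsto rvz-zv$ for all $v\in V$, then $W=T_+$.
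\item[(ii)] If $W$ is stable under $z\mapsto v\circ z$ and $z\mapsto v^2\circ z$ for all $v\in V$, then $W\supseteq J$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $c(vz)=zv$ be the cyclic shift of $V^{\otimes n}$. As $c^n=1$ and $r^n\neq1$, the operator $r-c$ is invertible. So $V^{\otimes(n-1)}\subseteq W$ implies $V^{\otimes n}\subseteq W$.

(ii) Write $L_xz=x\circ z$. Expanding both sides shows that
\[
L_{(x\circ y)\circ z}=L_{x\circ y}L_z+L_{y\circ z}L_x+L_{z\circ x}L_y-L_xL_zL_y-L_yL_zL_x.
\]
By polarisation, $W$ is stable under $L_x$ when $x$ is a Jordan monomial of degree one or two. By this formula and induction on the degree, it is stable under $L_x$ for all $x\in J$. Hence it contains every Jordan monomial.
\end{proof}

\begin{teo}[Identities of the fractional signature]\label{t:frac}
For all $d$ and $N$ we have
\[
\g_1=\mathfrak l,\qquad\g_2=J+[J,J],\qquad\g_\alpha=T_+\quad\text{for }\alpha\neq1,2.
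\]
The range of $S^\alpha$ is contained in $\exp\g_\alpha$ and has non-empty interior in it.
\end{teo}
\begin{proof}
The last sentence follows from Lemma \ref{l:open}, and the case $\alpha=1$ is the Chen--Chow theorem. So let $r=1-\alpha\neq0$.

Given a control $f$ and a point $p$ to the left of its support, let $F(p)$ be the expression \eqref{e:A} with the additional factor $k(x_1-p)$ in every integral. Since $k(x_1-p)=1+re^{p-x_1}+\cdots$, the function $F$ is a convergent power series in $e^p$:
\begin{equation}\label{e:F}
F(p)=A+Ce^p+O(e^{2p}).
\end{equation}
Here $A=A(f)$, and $C=C(f)$ is the sum of the integrals in \eqref{e:A} with the additional factor $re^{-x_1}$. If $v\in V$ and $\phi$ is a scalar test function supported to the left of the support of $f$, then
\begin{equation}\label{e:var}
\begin{aligned}
A(f+v\phi)&=A+v\int\phi(p)F(p)\,dp+\cdots,\\
C(f+v\phi)&=C+rv\int\phi(p)e^{-p}F(p)\,dp+\cdots,
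\end{aligned}
\end{equation}
where the omitted terms are those in which $\phi$ appears at least twice.

Put $R(f)=C(f)A(f)^{-1}$ and let $\mathcal R$ be the linear span of all the $R(f)$. Along $f+\eps v\phi$, the derivative of $A$ at $\eps=0$ lies in $\g_\alpha A$, and the derivative of $R$ lies in $\mathcal R$. As $\phi$ is arbitrary, \eqref{e:var} gives, with $R=R(f)$,
\begin{equation}\label{e:tan}
vF(p)A^{-1}\in\g_\alpha,\qquad(re^{-p}v-Rv)F(p)A^{-1}\in\mathcal R.
\end{equation}
The same inclusions hold for the coefficient of each power of $e^p$. Since $F(p)A^{-1}=1+Re^p+O(e^{2p})$, we obtain
\begin{equation}\label{e:incl}
V+V\mathcal R\subseteq\g_\alpha,\qquad V\subseteq\mathcal R,\qquad rvz-zv\in\mathcal R\quad(v\in V,\ z\in\mathcal R).
\end{equation}
If $\alpha\neq2$, then $r\neq\pm1$. Lemma \ref{l:alg}(i) gives $\mathcal R=T_+$, and so $\g_\alpha=T_+$.

Now let $\alpha=2$. Then $r=-1$, so $\mathcal R$ is stable under $z\mapsto v\circ z$. Moreover, $F(p)A^{-1}=1+Re^p$ exactly, and the coefficient of $e^p$ in \eqref{e:tan} shows that $R(f)vR(f)\in\mathcal R$ for every $f$. We differentiate this inclusion along $f+\eps v\phi$ as before and take the coefficient of $e^{-p}$. This gives $v^2R+Rv^2\in\mathcal R$. By Lemma \ref{l:alg}(ii), $J\subseteq\mathcal R$, and therefore $VJ\subseteq\g_2$. If $z\in J\cap\g_2$, it follows successively that
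\[
v\circ z=2vz-[v,z]\qquad\text{and}\qquad 2\,v^2\circ z=v\circ(v\circ z)+[v,[v,z]]
\]
belong to $J\cap\g_2$. Lemma \ref{l:alg}(ii) now gives $J\subseteq\g_2$, and so $J+[J,J]\subseteq\g_2$.

For the reverse inclusion we use the classical link between Riccati equations and Jordan algebras. The signature $Y_t$ of order $2$ of $X$ over $[0,t]$ satisfies $Y_t=1+\int_0^t(t-s)Y_s\dot X_s\,ds$. Hence $Q=Y^{-1}\dot Y$ solves $\dot Q=\dot X-Q^2$ with $Q_0=0$. As $J$ contains $V$ and is closed under squaring, $Q$ stays in $J$. Then $\dot Y=YQ$ shows that $Y$ stays in the group $\exp(J+[J,J])$.
\end{proof}

The identities at $\alpha=2$ are not vacuous. The projection of $T$ to the truncated exterior algebra maps $J$ into $V$ and $[J,J]$ into $\Lambda^2V$. It therefore sends $S=S^2(X)$ to an element $(1+s_1)e^{s_2}$ with $s_i\in\Lambda^iV$. For $d,N\geq3$, the terms of degree three give
\begin{equation}
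\sum_{\sigma\in\mathfrak S_3}\operatorname{sgn}(\sigma)\Big(S^{\sigma(1),\sigma(2),\sigma(3)}-S^{\sigma(1)}S^{\sigma(2),\sigma(3)}\Big)=0.
\end{equation}

\section{Range of the fractional signature}
Having found the equations, we ask whether there are also inequalities. For small orders there is one at the second level, similar to the obstruction to Chow's theorem found by \citet{det} for iterated sums. For $\alpha>3$ there is no constraint at any level. The reason is that the derivative of a Dirac mass can then be used as a control without interacting with itself. The passage from such limits to exact values follows the saturation method of geometric control (see \citet{jur}).

\begin{teo}[Chen--Chow theorem for the fractional signature]\label{t:onto}
Let $d\geq1$ and $N\geq2$. Every element of $1+T_+$ equals $S^\alpha(X)$ for some path $X$ if and only if $\alpha>3$. For $0<\alpha\leq3$, every path satisfies
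\begin{equation}\label{e:ineq}
(1-\alpha)\Big(S^\alpha(X)^{i,i}-\tfrac12\big(S^\alpha(X)^i\big)^2\Big)\geq0.
\end{equation}
\end{teo}
\begin{proof}
\emph{Step 1: the inequality.} Let $w=(k-1)\mathbf 1_{(0,\infty)}$, which is integrable. For a control $f$,
\[
A(f)^{i,i}-\tfrac12\big(A(f)^i\big)^2=\iint w(y-x)f^i(x)f^i(y)\,dx\,dy=\frac1\pi\int_0^\infty\operatorname{Re}\widehat w(\xi)\,|\widehat{f^i}(\xi)|^2\,d\xi.
\]
The Laplace transform of $w$ is $\Gamma(\alpha)\Gamma(z)/\Gamma(\alpha+z)-1/z$. So, for $\xi>0$, the number $\operatorname{Re}\widehat w(\xi)$ is a positive multiple of $-\sin\vartheta(\alpha)$, where
\[
\vartheta(\alpha)=\arg\frac{\Gamma(\alpha+\mathrm i\xi)}{\Gamma(1+\mathrm i\xi)}=\int_1^\alpha\sum_{j\geq0}\frac{\xi}{(s+j)^2+\xi^2}\,ds.
\]
The function $\vartheta$ is increasing, with $\vartheta(0)=-\pi/2$, $\vartheta(1)=0$ and $\vartheta(3)=\arctan\xi+\arctan(\xi/2)<\pi$. Together with Proposition \ref{p:chen}, this proves \eqref{e:ineq}. For $\alpha=1$ the second factor in \eqref{e:ineq} vanishes. Hence $S^\alpha$ is not onto for any $\alpha\leq3$.

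\emph{Step 2: point controls.} From now on $\alpha>3$, and we keep the notation of the previous proof. Let $\eta_\eps$ be a standard mollifier of width $\eps$, let $p$ lie to the left of the support of $f$ and let $s,u\in\R$. We use \eqref{e:var} with $\phi=s\,\eta_\eps(\cdot-p)-u\,\eta_\eps'(\cdot-p)$. We have $\|\phi\|_{L^1}=O(\eps^{-1})$, and $k=O(\eps^{\alpha-1})$ between two points of the support of $\phi$. So a term in which $\phi$ appears $j\geq2$ times is $O(\eps^{(j-1)(\alpha-1)-j})$, which tends to zero because $\alpha>3$. Thus the closure $\mathcal Q$ of the set of all pairs $(A(f),C(f))$ contains
\[
\Big(A+v(s+u\partial_p)F(p),\ \ C+rv(s+u\partial_p)\big(e^{-p}F(p)\big)\Big).
\]
By \eqref{e:F}, $F(p)\to A$ and $e^{-p}F'(p)\to C$ as $p\to-\infty$. We make three choices.
\begin{enumerate}
\item[(a)] Taking $f=0$, $p=0$, $s=0$ and $u=-1/r$ gives $(1,v)\in\mathcal Q$.
\item[(b)] Taking $s=u=1$ and $p\to-\infty$ shows that $\mathcal Q$ is stable under $(A,C)\mapsto((1+v)A,(1+rv)C)$. Applying this $j$ times with $v/j$ and letting $j\to\infty$, we see that it is stable under $(A,C)\mapsto(e^vA,e^{rv}C)$.
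\item[(c)] Taking $s=0$, $u=e^{-p}$ and $p\to-\infty$, and keeping only the first component, gives $A+vC\in\overline\Sigma$ for all $(A,C)\in\mathcal Q$.
\end{enumerate}

\emph{Step 3: density.} By the Lie product formula, $\mathfrak h=\{z\in T_+:e^{tz}\in\overline\Sigma\text{ for all }t\in\R\}$ is a vector space. It contains $V$ by (a) and (b), which also show that $\mathcal Q$ contains the pairs
\[
A=e^{v_1}\cdots e^{v_j},\qquad C=e^{rv_1}\cdots e^{rv_j}v_0\qquad(j\geq0,\ v_0,\dots,v_j\in V).
\]
For these pairs $A^{-1}\in\overline\Sigma$, so (c) gives $1+tvCA^{-1}\in\overline\Sigma$ for all $t\in\R$. Since $(1+tz/n)^n\to e^{tz}$, we get $vCA^{-1}\in\mathfrak h$. The span of these elements $CA^{-1}$ contains $V$ and is stable under $z\mapsto e^{rv}ze^{-v}$, hence under $z\mapsto rvz-zv$. By Lemma \ref{l:alg}(i) it equals $T_+$. So $\mathfrak h=T_+$ and $\overline\Sigma=1+T_+$.

\emph{Step 4: exact values.} By Theorem \ref{t:frac}, Lemma \ref{l:open} and the inverse function theorem, there are a closed ball $B\subset1+T_+$, of centre $y_0$ and radius $2\eps>0$, and a continuous map $y\mapsto f_y$ from $B$ into a finite-dimensional space of controls, such that $A(f_y)=y$. Given $g\in1+T_+$, Step 3 provides a control $h$ such that $y_1=gA(h)^{-1}$ is within $\eps$ of $y_0$. By \eqref{e:chen}, for large $\tau$ the map $\Psi(y)=A(f_y+h(\cdot-\tau))A(h)^{-1}$ is within $\eps$ of the identity on $B$. Then $y\mapsto y_1+y-\Psi(y)$ maps $B$ into itself and has a fixed point $y$ by Brouwer's theorem. For this point, $A(f_y+h(\cdot-\tau))=g$.
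\end{proof}

\section{Identities of the Volterra signature}
For a general kernel we no longer have Proposition \ref{p:chen}, and we argue differently. An identity forces a certain multilinear form to split into products of forms in fewer variables, and we show that this is very restrictive for $K$. The splitting property below is finite partition rank in the sense of \citet{nas}. The idea that forms which do not split behave like independent variables is familiar in commutative algebra (\citet{ah}).

\begin{defi}[Decomposable form]
A multilinear form $\Lambda(h_1,\dots,h_n)$ is decomposable on an open interval $\Delta$ if, for $h_j\in C_c^\infty(\Delta;V)$, it is a finite sum of products $\Lambda'((h_j)_{j\in B})\,\Lambda''((h_j)_{j\notin B})$ of multilinear forms, with $\emptyset\neq B\subsetneq\{1,\dots,n\}$. For $n=1$ this means that $\Lambda=0$.
\end{defi}

Looking at the terms in which $h_n$ is alone in its factor, we obtain the following remark.
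\begin{quote}
$(*)$ If $\Lambda$ is decomposable and $n\geq2$, there is a linear map $a$ with values in a finite-dimensional space such that $\Lambda(\cdot,\dots,\cdot,h_n)$ is decomposable whenever $a(h_n)=0$.
\end{quote}
Given a linear functional $\ell$ on $V^{\otimes n}$ and an integrable function $\psi$, we put
\[
\Lambda_{\ell,\psi}(h_1,\dots,h_n)=\sum_{\sigma\in\mathfrak S_n}\int_{t_1<\dots<t_n}\prod_{j<n}K(t_{j+1}-t_j)\,\psi(t_n)\,\ell\big(h_{\sigma(1)}(t_1)\cdots h_{\sigma(n)}(t_n)\big)\,dt.
\]

\begin{lem}\label{l:dec}
If $S^K$ has an identity, then $\Lambda_{\ell,K(b-\cdot)}$ is decomposable on $(0,b)$ for some $n\in\{1,\dots,N\}$ and some $\ell\neq0$ on $V^{\otimes n}$.
\end{lem}
\begin{proof}
We regard $S^K$ as a function of $f=\dot X$. Let $P$ be an identity of minimal degree and let $n$ be the highest level on which it depends. A non-zero partial derivative of $P$ is not an identity. So there is an $f$ for which the restriction $\ell$ of $dP_{S^K(f)}$ to $V^{\otimes n}$ is non-zero. Apply $\partial_{\eps_1}\cdots\partial_{\eps_n}$ at $0$ to $P(S^K(f+\sum_j\eps_jh_j))=0$. The levels below $n$ have degree less than $n$ in $f$, so the term of the chain rule that contains $dP$ is exactly $\Lambda_{\ell,K(b-\cdot)}$. The terms that contain higher derivatives of $P$ are decomposable.
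\end{proof}

The next lemma removes the last variable. By an exponential polynomial we mean a solution of a non-trivial homogeneous linear differential equation with constant coefficients.

\begin{lem}\label{l:last}
Let $0<c'<t_0<c\leq b$ and let $\psi\in L^1(0,c)$ have $t_0$ in its essential support. Suppose that $\Lambda_{\ell,\psi}$ is decomposable on $(0,c)$, with $\ell\neq0$ on $V^{\otimes n}$, and that $K$ is not an exponential polynomial on $(t_0-c',t_0)$. Then $n\geq2$. Moreover, there are $\ell'\neq0$ on $V^{\otimes(n-1)}$ and an infinite-dimensional subspace of $L^1(0,c')$, made of functions
\[
\psi_\phi(s)=\int_{c'}^cK(t-s)\psi(t)\phi(t)\,dt\qquad\text{with }\phi\in C_c^\infty(c',c),
\]
for which $\Lambda_{\ell',\psi_\phi}$ is decomposable on $(0,c')$.
\end{lem}
\begin{proof}
For $n=1$ the form $\int\psi\,\ell(h)$ is not zero, so $n\geq2$. Choose $v\in V$ such that $\ell'(z)=\ell(zv)$ is not identically zero. If $h_1,\dots,h_{n-1}$ are supported in $(0,c')$, then
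\[
\Lambda_{\ell,\psi}(h_1,\dots,h_{n-1},v\phi)=\Lambda_{\ell',\psi_\phi}(h_1,\dots,h_{n-1}).
\]
By $(*)$, this form is decomposable for all $\phi$ in a subspace of finite codimension. It remains to see that $\phi\mapsto\psi_\phi$ has infinite rank.

Suppose that its range $W$ is finite-dimensional, and let $\eta\in C_c^\infty(0,c')$ be orthogonal to $W$. The smooth function $u(t)=\int K(t-s)\eta(s)\,ds$ satisfies $\psi u=0$ almost everywhere on $(c',c)$. Its zeros therefore accumulate at $t_0$, and so
\[
0=u^{(j)}(t_0)=\int K(t_0-s)\eta^{(j)}(s)\,ds\qquad\text{for all }j\geq0.
\]
As this holds for every such $\eta$, all the distributional derivatives of $K(t_0-\cdot)$ on $(0,c')$ belong to $W$. They are then linearly dependent, contrary to the hypothesis on $K$.
\end{proof}

When $K$ is an exponential polynomial, the kernel $K(t-s)$ has finite rank and the form can be written with matrices. For a continuous function $M$ from an interval $\Delta$ to a real matrix algebra $\mathrm{Mat}$, put
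\[
\mathcal I(h_1,\dots,h_n)=\sum_{\sigma\in\mathfrak S_n}\int_{t_1<\dots<t_n}M(t_1)\cdots M(t_n)\otimes h_{\sigma(1)}(t_1)\cdots h_{\sigma(n)}(t_n)\,dt.
\]
The following lemma is a counterpart of Ree's orthogonality between shuffles and Lie elements.

\begin{lem}\label{l:lie}
Suppose that the values of $M$ on every open subinterval of $\Delta$ span the same space $\mathcal M$. Let $\mu$ be a linear functional on $\mathrm{Mat}\otimes V^{\otimes n}$ such that $\mu(\mathcal I(h_1,\dots,h_n))$ is decomposable on $\Delta$. Then $\mu$ vanishes on all the brackets $[Z_1,[Z_2,\dots,[Z_{n-1},Z_n]\dots]]$ with $Z_j\in\mathcal M\otimes V$.
\end{lem}
\begin{proof}
The elements $\mathcal I(h)$, with $h$ supported in any given subinterval, fill $\mathcal M\otimes V$. This settles the case $n=1$. For $n\geq2$, take $a$ as in $(*)$ and choose a subinterval $\Delta'$ for which the space $\{(\mathcal I(h),a(h)):h\in C_c^\infty(\Delta';V)\}$ has minimal dimension. This space does not change if $\Delta'$ is shrunk further. Split $\Delta'$ into three consecutive intervals $\Delta_-,\Delta_0,\Delta_+$. Given $Z_1$, we can then find $h_\pm$ supported in $\Delta_\pm$ with $\mathcal I(h_-)=\mathcal I(h_+)=Z_1$ and $a(h_-)=a(h_+)$. If $h_1,\dots,h_{n-1}$ are supported in $\Delta_0$, then
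\[
\mathcal I(h_1,\dots,h_{n-1},h_--h_+)=[Z_1,\mathcal I(h_1,\dots,h_{n-1})].
\]
By $(*)$, the functional $\mu([Z_1,\cdot])$ satisfies the hypothesis on $\Delta_0$ with $n-1$ variables, and we conclude by induction.
\end{proof}

We apply this to kernels that agree on some interval $(0,\delta)$ with an exponential polynomial $K_0$ of one of two types. To each type we attach a differential operator $D$, a number $\gamma$ and an operator $\Theta$ on $V^{\otimes n}$:
\[
\begin{array}{lllll}
\text{type 0:}&K_0(0)=1,&D=\partial,&\gamma=K_0'(0),&\Theta=1+(-1)^n\rho,\\[3pt]
\text{type 1:}&K_0(0)=0,\ K_0'(0)=1,&D=\partial^2+\kappa\partial,&\gamma=\kappa^2-K_0'''(0),&\Theta=1+\rho-\Phi.
\end{array}
\]
Here $\kappa=K_0''(0)$ and
\[
\rho(v_1\cdots v_n)=v_n\cdots v_1,\qquad\Phi(v_1\cdots v_n)=2\,v_1\circ(v_2\circ\cdots(v_{n-1}\circ v_n)\cdots).
\]
In the basis of words, $\rho$ is a permutation matrix and $\Phi$ has even integer entries. So $\det(\Theta-1)$ is odd for both types, and \emph{$1$ is not an eigenvalue of $\Theta$}.

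\begin{lem}\label{l:ode}
Let $K$ be such a kernel, let $n\leq N$ and let $\psi$ be smooth on an open interval $\Delta\subseteq(0,b)$. If $\ell\neq0$ and $\Lambda_{\ell,\psi}$ is decomposable on $\Delta$, then the operator $D\psi(t)+\gamma\psi(t)\Theta$ on $V^{\otimes n}$ is singular for every $t\in\Delta$.
\end{lem}
\begin{proof}
The translates of $K_0$ span a finite-dimensional space, so $K_0(t-s)=\bp_0(s)\bq_0(t)$ for all real $s,t$, with a smooth row $\bp_0$ and a smooth column $\bq_0$. Add two coordinates by setting $\bp=(\bp_0,0,\psi)$ and $\bq=(\bq_0^{\mathsf T},1,0)^{\mathsf T}$. Then there are a constant row $\bp_*$ and a constant column $\bq_*$ such that
\[
\bp(s)\bq(t)=K_0(t-s),\qquad\bp_*\bq(t)=1,\qquad\bp(t)\bq_*=\psi(t).
\]
In particular, $\bp^{(i)}(t)\bq^{(j)}(t)=(-1)^iK_0^{(i+j)}(0)$. Put $M=\bq\bp$.

By continuity, it is enough to prove the conclusion on some subinterval of each subinterval of $\Delta$. So we may assume that $\Delta$ is shorter than $\delta$ and, minimising the dimension of the span of $M$, that the hypothesis of Lemma \ref{l:lie} holds. Then $\Lambda_{\ell,\psi}=\ell(\bp_*\mathcal I\,\bq_*)$. Extend $\ell$ by zero to the other levels, and let $\mathfrak m\subseteq\mathrm{Mat}\otimes T_+$ be the nilpotent Lie algebra generated by $\mathcal M\otimes V$. Lemma \ref{l:lie} gives $\ell(\bp_*Z\bq_*)=0$ for all $Z\in\mathfrak m$. Hence
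\begin{equation}\label{e:U}
\ell\big(\bp_*U'U^{-1}\bq_*\big)=0\qquad\text{for every smooth curve }U\text{ in }\exp\mathfrak m.
\end{equation}
Fix $v_1,\dots,v_n\in V$ and put $g=e^{v_1}\cdots e^{v_n}$ and $\bar g=e^{v_n}\cdots e^{v_1}$.

For type 0, $M(t)$ is idempotent, so
\[
U=e^{Mv_1}\cdots e^{Mv_n}=1+M(g-1),\qquad U^{-1}=1+M(g^{-1}-1).
\]
As $\bp_*U'=\bp'(g-1)$ and $\bp'\bq=-\gamma$, we find
\begin{equation}\label{e:0}
\bp_*U'U^{-1}\bq_*=(g-1)\big(D\psi-\gamma\psi\,(g^{-1}-1)\big).
\end{equation}

For type 1, put $\bs=\bp'+\kappa\bp$. Then
\[
\bp\bq=0,\quad\bp\bq'=1,\quad\bs\bq=-1,\quad\bs\bq'=0,\quad\bs'\bq=0,\quad\bs'\bq'=-\gamma,\quad\bs'\bq_*=D\psi.
\]
So $E_1=\bq'\bp$ and $E_2=-\bq\bs$ are idempotents with $E_1E_2=E_2E_1=0$, and $H=E_2-E_1=-M'-\kappa M$ takes values in $\mathcal M$. We choose
\begin{align*}
U&=e^{Hv_1}\cdots e^{Hv_n}=1+E_2(g-1)+E_1(\bar g^{-1}-1),\\
U^{-1}&=1+E_2(g^{-1}-1)+E_1(\bar g-1).
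\end{align*}
Since $\bp_*E_1=0$ and $\bp_*E_2=-\bs$ for all $t$, we have $\bp_*U'=-\bs'(g-1)$, and therefore
\begin{equation}\label{e:1}
-\bp_*U'U^{-1}\bq_*=(g-1)\big(D\psi-\gamma\psi\,(\bar g-1)\big).
\end{equation}

Now take the parts that are linear in each $v_j$. With $z=v_1\cdots v_n$, those of $g$, $g^{-1}$, $\bar g$ and $g\bar g$ are $z$, $(-1)^n\rho z$, $\rho z$ and $\Phi z$. So both \eqref{e:0} and \eqref{e:1} have multilinear part $(D\psi+\gamma\psi\Theta)z$. By \eqref{e:U}, the non-zero functional $\ell$ vanishes on the range of this operator.
\end{proof}

We can now prove the classification. Its only hypothesis cannot be dropped: if $K=0$ on $(0,\delta)$, then all the levels $n\geq b/\delta$ of the signature vanish.

\begin{teo}[Classification of the identities]\label{t:main}
Let $K\in L^1(0,b)$ be a kernel that does not vanish identically on any interval $(0,\delta)$, and put
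\[
\g_K=\begin{cases}
\mathfrak l&\text{if $K$ is constant},\\
J+[J,J]&\text{if $K(t)=c\int_0^te^{\lambda s}\,ds$ for some $c,\lambda\in\R$},\\
T_+&\text{otherwise}.
\end{cases}
\]
Then, for all $d$ and $N$, the range of $S^K$ is contained in $\exp\g_K$ and has non-empty interior in it. In particular, outside the first two families, the coordinates $S^K(X)^I$, with $I$ non-empty, are algebraically independent.
\end{teo}
\begin{proof}
Since $S^{cK}(X)=S^K(cX)$, constant factors do not affect the range. So the first case is the Chen--Chow theorem. In the second case, $K(t-s)=ce^{-\lambda s}(\tau(t)-\tau(s))$ with $\tau(t)=\int_0^te^{\lambda u}du$. Taking $\tau$ as the new time and absorbing the factors that depend only on $s$ into $\dot X_s$, we see that $S^K$ has the same range as the fractional signature of order $2$ on $[0,\tau(b)]$. Theorem \ref{t:frac} then applies.

For the third case, by Lemma \ref{l:open}, it is enough to show that a kernel with an identity belongs to one of the two families. So suppose that $S^K$ has an identity, and take $n$ and $\ell$ from Lemma \ref{l:dec}.

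\emph{Step 1: $K$ is an exponential polynomial near $0$.} Suppose that it is not one on any interval $(0,\delta)$. By analyticity, for every $t_0\in(0,b)$ there is then a $c'\in(0,t_0)$ such that $K$ is not an exponential polynomial on $(t_0-c',t_0)$. Hence Lemma \ref{l:last} applies to every form $\Lambda_{\ell,\psi}$ with $\ell\neq0$ and $\psi\neq0$ that is decomposable on an interval $(0,c)$. It shows that the form has at least two variables, and it produces another such form with one variable fewer. Starting from $\psi=K(b-\cdot)$, this descent would never end, which is absurd. So $K=K_0$ on some $(0,\delta)$ with $\delta\leq b$, where $K_0$ is a non-zero exponential polynomial. Let $m$ be its order of vanishing at $0$. We may assume that $K_0^{(m)}(0)=1$.

\emph{Step 2: $m\leq1$.} Given a path $X$, let $X^\eps$ be constant up to time $b-\eps b$, with $\dot X^\eps_{b-\eps u}=\eps^{-m-1}\dot X_{b-u}$ for $0<u<b$. As $\eps^{-m}K(\eps u)\to u^m/m!$ uniformly, $S^K(X^\eps)$ converges to the fractional signature of $X$ of order $m+1$. That signature therefore has an identity, and Theorem \ref{t:frac} gives $m+1\in\{1,2\}$. So $K_0$ is of type $m\in\{0,1\}$.

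\emph{Step 3: $K_0$ belongs to one of the two families.} Apply Lemma \ref{l:ode} on $(b-\delta,b)$ with $\psi=K_0(b-\cdot)$. The determinant of $D\psi+\gamma\psi\Theta$ is the product of the analytic functions $D\psi+\gamma\theta\psi$, where $\theta$ runs over the complex eigenvalues of $\Theta$. One of these functions vanishes identically, that is,
\[
-K_0'+\gamma\theta K_0=0\quad(\text{type }0),\qquad K_0''-\kappa K_0'+\gamma\theta K_0=0\quad(\text{type }1).
\]
Evaluating at $0$ the first equation, or the derivative of the second one, gives $\gamma(\theta-1)=0$. As $\theta\neq1$, we have $\gamma=0$. The equations then give $K_0=1$ or $K_0(t)=\int_0^te^{\kappa s}ds$.

\emph{Step 4: $K=K_0$ on all of $(0,b)$.} Let $0<\eps<\delta/2$, and suppose that $K$ is not an exponential polynomial on $(\eps,b-\eps)$. Apply Lemma \ref{l:last} with $\psi=K(b-\cdot)$, $c=b$, $t_0=b-\eps$ and $c'=b-2\eps$. It gives an infinite-dimensional space of functions $\psi_\phi$ for which $\Lambda_{\ell',\psi_\phi}$ is decomposable on $(0,c')$. These functions are smooth, because $\psi\phi\in C_c^\infty(c',b)$. Since $\gamma=0$, Lemma \ref{l:ode} says that they all solve $D\psi_\phi=0$, which is impossible because the kernel of $D$ has dimension at most two. So $K$ is an exponential polynomial on $(\eps,b-\eps)$, and it equals $K_0$ there by analyticity. Letting $\eps\to0$ ends the proof.
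\end{proof}

The third case includes, for example, the exponential kernels $e^{-\lambda t}$ and the gamma kernels $t^{\alpha-1}e^{-\lambda t}$ with $\lambda\neq0$, and the moving windows $\mathbf 1_{(0,\delta)}$ with $\delta<b$. For these kernels, a product of two non-constant linear functionals of the signature is never a finite linear combination of its terms. So no modified shuffle product exists on words, and some enlargement of the signature, as in \citet{chpp} and \citet{aft}, is necessary to obtain one.

\section{Discrete fractional signature and machine learning}
For their experiments, \citet{cj} use a discrete fractional signature $DS^\alpha$, defined for paths on $[0,\nu]$ that are linear between consecutive integers. It can be described as follows. Bisect $[0,\nu]$ repeatedly, cutting each interval $[a,c]$ at $\lceil(a+c)/2\rceil$, until only unit intervals remain. For $s<t$, let $u(s,t)=t$ if both points lie in the same unit interval. Otherwise, let $u(s,t)$ be the midpoint of the right-hand part in the bisection that separates them. Then, with $K(t)=t^{\alpha-1}/\Gamma(\alpha)$, the level $n$ of $DS^\alpha(X)$ is
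\begin{equation}\label{e:ds}
\int_{0<t_1<\dots<t_n<\nu}\prod_{j<n}K\big(u(t_j,t_{j+1})-t_j\big)\,K(\nu-t_n)\,\dot X_{t_1}\cdots\dot X_{t_n}\,dt.
\end{equation}
Indeed, their incomplete beta formula is the value of such an integral over one unit interval, with an arbitrary terminal time in the last factor. Their recursion is obtained by splitting the integral according to the number of $t_j$ that precede the cut.

\begin{prop}[Independence for the discrete fractional signature]\label{p:ds}
Let $\alpha>0$ not be an integer. Given $d$ and $N$, for all large $\nu$ the coordinates of $DS^\alpha$ of levels $1,\dots,N$ are algebraically independent polynomials in the increments of the path.
\end{prop}
\begin{proof}
Rescale time to $[0,1]$, which multiplies each level by a non-zero constant. As $\nu\to\infty$, the function $u$ converges almost everywhere to the corresponding function $u_\infty$ for the dyadic bisection of $[0,1]$. Moreover, $(t-s)/2\leq u(s,t)-s\leq1$, so the weights in \eqref{e:ds} are dominated by an integrable function. Let $S^\infty$ be the signature defined by the limiting weights. We first show that it has no identity.

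Let $P$ be an identity. It has no constant term, so it contains a monomial $x_{I_1}\cdots x_{I_q}$ with $q\geq1$. Concatenate these words into $(i_1,\dots,i_w)$, which divides $\{1,\dots,w\}$ into $q$ blocks. For $1\leq j\leq w$, let $\Delta_j=(2^{j-w-1},2^{j-w})$ and let $u_j$ be its midpoint, and put $u_{w+1}=1$. Then $u_\infty=u_l$ on $\Delta_j\times\Delta_l$ for $j<l\leq w$. As $\alpha$ is not an integer, the analytic functions $K(u_l-\cdot)$ with $l>j$ have distinct singular points, so they are linearly independent on $\Delta_j$. Put $j^+=w+1$ if $j$ ends a block and $j^+=j+1$ otherwise. We can choose $\phi_j\in C_c^\infty(\Delta_j)$ such that, for $l>j$, the integral $\int K(u_l-t)\phi_j(t)\,dt$ is $1$ if $l=j^+$ and $0$ otherwise.

Take $\dot X=\sum_j\eps_j\phi_je_{i_j}$. Modulo the squares $\eps_j^2$, we get $S^\infty(X)=1+\sum_B\prod_{j\in B}\eps_je_{i_j}$, where $B$ runs over the non-empty final segments of the blocks. The only partition of $\{1,\dots,w\}$ into such segments is the partition into blocks. So the coefficient of $\eps_1\cdots\eps_w$ in $P(S^\infty(X))$ is a positive multiple of the coefficient of our monomial, a contradiction.

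By Lemma \ref{l:open}, the polynomial map $S^\infty$ has a surjective differential at some point of some $\mathcal E_j$. Replace each element of $\mathcal E_j$ by its averages over the intervals of the grid of step $1/\nu$, and apply the rescaled $DS^\alpha$. By dominated convergence, the resulting polynomial maps on $\mathcal E_j$ converge coefficientwise to $S^\infty$. So they also have a surjective differential at that point for large $\nu$, which gives the result.
\end{proof}

Thus a truncated fractional signature of non-integer order, continuous or discrete with enough data points, carries $d+\dots+d^N$ independent quantities. The classical one carries $\dim\mathfrak l$, which for $d\geq2$ and large $N$ is smaller by a factor of about $N$. Table \ref{table} sorts the digit recognition accuracies of \citet{cj}, where $d=3$, by these counts. The accuracy never decreases along the table, which suggests an explanation for the improvement that they observed. This is only a heuristic remark, and Proposition \ref{p:ds} does not say whether their value $\nu=783$ is large enough.

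\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\hline
Order $\alpha$&1&1&1.15&1&1.15&1&1.15&1.15\\
Level $N$&4&5&4&6&5&7&6&7\\
$\dim\g_\alpha$&32&80&120&196&363&508&1092&3279\\
Reported accuracy&0.647&0.838&0.873&0.881&0.906&0.906&0.924&0.935\\
\hline
\end{tabular}
\caption{Reported accuracies, sorted by dimension}
\label{table}
\end{table}

\section{Conclusions}
Among scalar convolution kernels that do not vanish near the origin, the shuffle identities have exactly one relative, the Jordan identities of order $2$. Every other kernel removes all the algebraic redundancy of the signature, and a fractional kernel of order $\alpha>3$ removes every constraint at finite level. We have not described the exact range for $\alpha\leq3$, $\alpha\neq1$, where there may be inequalities other than \eqref{e:ineq}. Matrix-valued kernels, and kernels that are not of convolution type, also remain to be classified.

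\end{document}
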